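# A Square-Root Law for Alpha-Beta Search without Move Ordering: Qualified Logic Programs and Game Trees with Log-Concave Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha-beta search has been analysed for fifty years, mostly on trees with independent leaves. There, $b$ moves per position give a branching factor of order $b/\log b$, against $\sqrt b$ under perfect move ordering. In Qualified Logic Programming, as in the incremental model of games, values accumulate along the branches instead. We analyse alpha-beta, with no move ordering, on uniform trees of this kind. For independent edge scores with a common log-concave density, we prove that the branching factor exists and equals the norm of a symmetric integral operator. It lies in $(\sqrt b,\,4\sqrt b\,]$, and the best upper constant tends to $2$ as $b\to\infty$. For score densities with upper tail $\exp(-(1+o(1))t^\lambda)$, the growth rate is $b^{\max(1/2,\,2^{-\lambda})+o(1)}$, so the square-root law fails when $\lambda<1$. For tree-shaped qualified programs with $a$ clauses per atom, $b$ atoms per body and i.i.d. log-concave weights, the expected cost of goal solving grows by a factor $O(a+b)$ per level, while the search tree grows by $ab$.

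## 1 Introduction

Quantitative logic programming has been tied to game-tree search from its beginnings. Van Emden [17] attached an attenuation factor to each clause, and computed the certainty of a ground atom by alpha-beta search of its finite and/or tree. Rodríguez-Artalejo and Romero-Díaz [15] extended his language to the scheme $QLP(\mathcal D)$. Their procedure $SLD(\mathcal D)$ passes a threshold down the tree and adjusts it by the attenuation value of each clause used. They prove it sound and strongly complete, but do not quantify how much search its thresholds save.

For games, the same question has classical answers at two extremes. With $b$ moves per position and perfectly ordered moves, alpha-beta has branching factor $\sqrt b$, and no ordering does better [7]. With unordered moves and i.i.d. continuous leaf values, the branching factor is $\xi/(1-\xi)$, where $\xi\in(0,1)$ solves $\xi^b+\xi=1$. This result of Pearl [13] completed work of Baudet [2], and the quantity has order $b/\log b$.

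Independent leaves correspond to programs in which only the facts are qualified. Attenuation values lead instead to *branch-dependent* or *incremental* trees, where the value of a leaf is a sum of random scores along its branch. Such trees go back to Fuller, Gaschnig and Gillogly [6] and Newborn [11], and became a common experimental model [10]. We know of no determination of their branching factor. A recent account [3] reports that only limited cases have been analysed. Section 5 discusses this work further.

We determine the branching factor for i.i.d. scores with any log-concave density, which includes the uniform, Gaussian and exponential laws. *Alpha-beta with no ordering has a branching factor at most four times that of perfect ordering.* We also find the sharp asymptotic constant, and show that tails heavier than exponential can change the exponent. A corresponding bound holds for van Emden's procedure and for depth-first $SLD(\mathcal W)$ resolution on uniform tree-shaped programs with log-concave weights.

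Section 2 presents the random trees. Section 3 presents the search procedures and a formula for their expected cost. Section 4 states the main results, and Section 5 concludes. Appendix A contains the proofs of the theorems.

## 2 Random Programs and Game Trees

**Definition 1 (Scored Trees).** In a *scored tree* of height $n$, every node of height $h\ge1$ has $b_h\ge2$ ordered children, and every edge carries a real *score*. A leaf has value $0$. An inner node has value $\max_i(w_i-v_i)$, where $v_i$ is the value of its $i$-th child and $w_i$ is the score of the edge to that child.

Thus two players move alternately, and each receives from the other the score of the edge chosen. We consider two random instances. In both, the random scores are independent and have a common density $p$. We write $w$ for such a score and put $S(t)=\Pr(w>t)$.

**The Symmetric Game $G(b,p)$.** Every $b_h$ equals $b$, and every score is random. This is the incremental model.

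**The Qualified Program $P(a,b,p)$.** In the weight domain $\mathcal W$ of [15], a clause $A\xleftarrow{d}B_1,\dots,B_b$ has a weight $d\ge0$. The best qualification of an atom satisfies
$$\mathrm{val}(A)=\min_{A\xleftarrow{d}B_1,\dots,B_b}\big(d+\max_j\mathrm{val}(B_j)\big),$$
where the maximum is $0$ for a fact. An atom of depth $1$ has $a$ facts. An atom of depth $k\ge2$ has $a$ clauses, each with $b$ new ground atoms of depth $k-1$ in its body. All weights are i.i.d., and $p$ is the density of $-d$.

The and/or tree of an atom $A$ of depth $k$ is a scored tree of height $2k-1$. Atoms have odd height and clauses have even height. An edge to a clause has score $-d$, and an edge to a body atom has score $0$. The value of the root is $-\mathrm{val}(A)$.

*Example 1.* The map $f\mapsto-\ln f$ is an isomorphism from van Emden's certainty domain $\mathcal U$ to $\mathcal W$. Attenuation factors that are uniform on a subinterval of $(0,1]$ become exponential or truncated exponential weights. Hence $p$ is log-concave for these programs. ∎

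Let $V_h$ be the value of a node of height $h$. Let $U_h=w_h-V_{h-1}$ be the value of one of its moves, where $w_h$ is an independent score of that level. Then $V_h$ is the maximum of $b_h$ independent copies of $U_h$. For $h\ge1$ both variables have densities, and we put
$$g_h(x)=\Pr(U_h>x).$$

We use the following known facts about log-concavity.

- A log-concave density is bounded and has exponentially decaying tails. Its distribution function and survival function are log-concave. Log-concave densities are closed under convolution (see [14]).
- Write $X\le_{\rm disp}Y$ if the distance between any two quantiles of $X$ is at most the distance between the same quantiles of $Y$. If $X\le_{\rm disp}Y$, and $Z$ is independent of both and has a log-concave density, then $X+Z\le_{\rm disp}Y+Z$ ([9]; [16, Sect. 3.B]).

**Proposition 1.** *Let $p$ be log-concave. Put $\pi=1$ for $G(b,p)$ and $\pi=2$ for $P(a,b,p)$. For every $h\ge1$:*

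1. *$U_h$ and $V_h$ have log-concave densities. In particular, $g_h$ is log-concave.*
2. *$U_h\le_{\rm disp}U_{h+\pi}$ and $V_h\le_{\rm disp}V_{h+\pi}$.*
3. *If $g_h(z)=g_{h+\pi}(z')\in(0,1)$ and $\delta\ge0$, then*
$$g_{h+\pi}(z'-\delta)\le g_h(z-\delta),\qquad g_{h+\pi}(z'+\delta)\ge g_h(z+\delta).$$

*Proof.* If a variable has density $f$ and distribution function $F$, the maximum of $m$ independent copies has density $mF^{m-1}f$. This is log-concave when $f$ is, so item 1 follows by induction.

Since $V_0$ is constant, $V_0\le_{\rm disp}V_\pi$. The order is preserved by negation and by adding an independent score. It is also preserved by taking maxima of $m$ copies, which replaces a quantile function $Q(u)$ by $Q(u^{1/m})$. Induction gives item 2. Item 3 restates $U_h\le_{\rm disp}U_{h+\pi}$ in terms of survival functions. ∎

## 3 Goal Solving by Depth-First Search

### 3.1 Two Procedures

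Both procedures examine children from left to right. Their *cost* is the number of leaves examined.

The *payoff* of a node is what the root player gains if play passes through that node and is optimal from there on. Given a leaf, consider the left siblings of the nodes on its branch. Let $\alpha$ be the largest payoff among those reached by a move of the root player. Let $\beta$ be the smallest payoff among those reached by a move of the opponent. We take $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

**Alpha-Beta Search.** This is the usual procedure with deep cutoffs, which computes the exact value of the root. It examines a leaf if and only if $\alpha<\beta$ [6,2]. We write $A_n$ for its expected cost at height $n$.

**The Threshold Test.** This procedure, due to Pearl [12], compares the value of a node with a threshold $x$. It tests each child against $w-x$, where $w$ is the score of the edge. It stops at the first child whose value is below its threshold. For fixed $x$, ties have probability zero, and a leaf is examined if and only if $\alpha<x<\beta$. We write $T_n(x)$ for the expected cost.

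The test describes $SLD(\mathcal W)$ resolution for a goal $A\sharp W$ with constraint $W\le r$, on taking $x=-r$. We assume leftmost selection, textual clause order, and no backtracking into an atom already solved. The last convention does not affect solvability, because body atoms are ground and receive separate threshold constraints. Resolution also rejects a clause as soon as the accumulated weight exceeds $r$, which can only lower the cost.

### 3.2 Expected Cost

The expected number of children tried by the test at height $h$ with threshold $x$ is
$$c_h(x)=\sum_{i=0}^{b_h-1}(1-g_h(x))^i .$$
It satisfies $c_h\ge1$ and
$$\tfrac12\min(b_h,1/g_h)\le c_h\le\min(b_h,1/g_h).\tag{1}$$
Let $w_n,\dots,w_1$ be the scores along a fixed branch. The thresholds on that branch are $X_n(x)=x$ and $X_{h-1}(x)=w_h-X_h(x)$. Put
$$\Pi_n(x)=\prod_{h=1}^n c_h(X_h(x)),\qquad M=\max_h b_h .$$

**Proposition 2.** *In both instances:*

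1. $T_n(x)=\mathbb E\,\Pi_n(x)\le A_n$ *for every $x$.*
2. $A_n\le(1+nM^2)\,\mathbb E\sup_x\Pi_n(x)$.
3. *If $p$ is log-concave, then $A_n\le Cn^4\sup_xT_n(x)$, with $C$ independent of $n$.*

*Proof.* Fix a branch and condition on its scores. Consider another move from its node of height $h$, and let $U$ be the value of that move. The child reached has payoff
$$x+(-1)^{n-h}\big(U-X_h(x)\big).$$
So a left sibling at this level lets the test continue with probability $1-g_h(X_h(x))$. These events are independent. Summing their product over the positions of the branch gives $T_n(x)=\mathbb E\,\Pi_n(x)$. Since $\alpha<x<\beta$ implies $\alpha<\beta$, item 1 follows.

The number $N_0$ of leaves with $\alpha=-\infty$ equals $\lim_{x\to-\infty}\Pi_n(x)$. It is therefore at most $\sup_x\Pi_n(x)$ and at most $\sup_xT_n(x)$.

For any other leaf examined by alpha-beta, $\alpha$ is the payoff of a left sibling $s$ whose parent has height $j\equiv n\pmod2$. Condition also on this payoff being $x$. All left siblings at other levels must then let the test for $x$ continue. At level $j$ there are at most $M^2$ choices for the positions of the branch and of $s$. With $f_j$ the density of $U_j$, we obtain
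$$A_n\le N_0+M^2\sum_{j\equiv n}\mathbb E\int\Pi_n(x)\,f_j(X_j(x))\,dx .\tag{2}$$
Item 2 follows because $\int f_j(X_j(x))\,dx=1$.

For item 3, the levels $j\equiv n$ carry random scores, so $f_j\le\|p\|_\infty$. The range $|x|\le n^3$ thus contributes at most $2n^3\|p\|_\infty\sup_xT_n(x)$ to each expectation in (2). A payoff outside this range requires some score in the tree to exceed $n^2$ in absolute value. So the remaining range contributes at most $2M^{2n}\Pr(|w|>n^2)$, which is bounded in $n$. ∎

## 4 Branching Factors

Alpha-beta always examines the leaves with $\alpha=-\infty$ or $\beta=\infty$. Counting them gives the classical lower bounds [7] in the first two theorems.

**Theorem 1 (Goal Solving).** *Let $p$ be log-concave. For an atom of depth $k$ in $P(a,b,p)$ and every threshold $x$,*
$$T_{2k-1}(x)\le a^2(3a+24b)^{k-1}.$$
*With $C$ independent of $k$, the expected cost of computing its best qualification by alpha-beta satisfies*
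$$\max(a^k,b^{k-1})\le A_{2k-1}\le Ck^4(3a+24b)^k .$$

The whole tree has $a^kb^{k-1}$ leaves. The constants $3$ and $24$ have not been optimized.

**Theorem 2 (Square-Root Law).** *In $G(b,p)$ with $p$ log-concave, for all $b\ge2$ and $n\ge1$,*
$$b^{n/2}\le A_n\le 2nb^3\,(4\sqrt b)^{\,n-1}.$$

The proof rests on the inequality $c_h(x)\,c_{h-1}(w-x)\le4b/S(w)$. It says that two consecutive levels cost much more than $b$ only if the move between them has an unusually high score.

**Theorem 3 (Exact Formula).** *In $G(b,p)$ with $p$ log-concave, suitable translates of $V_h$ converge in distribution to a variable $V$ satisfying*
$$V\overset{d}=\max_{i\le b}\,(w^{(i)}-V^{(i)}),$$
*where the $w^{(i)}$ and $V^{(i)}$ are independent copies of $w$ and $V$. Put*
$$g(x)=\mathbb E\,S(x+V),\qquad c(x)=\sum_{i=0}^{b-1}(1-g(x))^i .$$
*Then the branching factor $R(b,p)=\lim_nA_n^{1/n}$ exists. It equals the norm on $L^2(\mathbb R)$ of the integral operator with kernel*
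$$K(x,y)=\sqrt{c(x)}\;p(x+y)\,\sqrt{c(y)} .$$
*Moreover, $\sqrt b<R(b,p)\le4\sqrt b$.*

**Theorem 4 (Sharp Constant).** *As $b\to\infty$, $R(b,p)\le(2+o(1))\sqrt b$ uniformly over log-concave densities $p$. For the exponential density $p(t)=e^{-t}$, $t\ge0$, we have $R(b,p)/\sqrt b\to2$.*

The last theorem does not assume log-concavity. It shows that the square-root law needs some restriction on the tails.

**Theorem 5 (Tail Transition).** *Fix $\lambda>0$ and a density $p$ with $-\ln S(t)\sim t^\lambda$ as $t\to\infty$. In $G(b,p)$, both $\liminf_nA_n^{1/n}$ and $\limsup_nA_n^{1/n}$ equal*
$$b^{\max(1/2,\;2^{-\lambda})+o(1)}\qquad(b\to\infty).$$

*Example 2.* Uniform and Gaussian scores give branching factor $\Theta(\sqrt b)$, and exponential scores give $(2+o(1))\sqrt b$. Scores with $S(t)=e^{-\sqrt t}$ give growth rate $b^{1/\sqrt2+o(1)}$. As $\lambda\to0$, the exponent tends to $1$, its value for independent leaves. ∎

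## 5 Conclusions and Future Work

We have determined the branching factor of alpha-beta on incremental trees with log-concave scores. Accumulating scores along the branches already gives a branching factor of the same order as perfect move ordering. Independent log-concave attenuation weights have the same effect on uniform tree-shaped programs.

The closest earlier results concern other forms of dependence. Knuth and Moore [7] showed that alpha-beta is close to its best case on *totally dependent* trees, where all leaves below one move are better, or all are worse, than those below a sibling move. In our trees every level contributes on the same scale, and the branching factor is strictly above $\sqrt b$. Newborn [11] analysed shallow trees in a discrete branch-dependent model, a line continued by Darwish [4]. Devroye and Kamoun [5], and recently Angel, Ray and Spinka [1], study the limiting behaviour of the value of incremental trees.

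The recursion for threshold tests and their relation to alpha-beta follow Pearl [12,13] and Baudet [2]. Proposition 1 adapts an idea of Kolmogorov, Petrovskii and Piskunov [8], that a front started from a step spreads monotonically. The main new ingredients are Lemmas 1 and 2 below, which combine this monotonicity with log-concavity to bound the cost of two consecutive levels.

Our results require scores with a density, uniform degrees and no sharing of atoms. The exact formula is proved only for the symmetric game with log-concave scores. Discrete scores, open goals with shared variables, and product domains such as $\mathcal U\times\mathcal W$ remain for future work.

## A Appendix: Additional Proofs

We repeatedly use that $(1-1/b)^b\ge1/4$ for $b\ge2$, and that $S(w)$ is uniform on $(0,1)$. We also use that a log-concave function $f$ satisfies
$$f(x+s)f(x+t)\ge f(x)f(x+s+t)\qquad\text{whenever }st\ge0.\tag{3}$$

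### A.1 Proof of the Goal Solving Theorem

Put $\gamma=1-b^{-1/a}$, so that $(1-\gamma)^a=1/b$. Fix an odd height $h\ge3$ and a threshold $x$. Two levels further down, the threshold is $x-w$. Write
$$G=g_h(x),\qquad\widetilde G=\max(G,\gamma),\qquad G'=g_{h-2}(x-w).$$

**Lemma 1.** *For $0<\theta\le1$, $\ \Pr(G'>\theta\gamma)\le4\widetilde G/\theta$.*

*Proof.* Choose $z,z'$ and $\delta\ge0$ such that
$$g_{h-2}(z)=g_h(z')=\gamma,\qquad g_{h-2}(z+\delta)=\theta\gamma .$$
Then $\Pr(V_{h-2}\le z)=1/b$, and hence $\Pr(V_{h-1}\le-z)=(1-1/b)^b\ge1/4$. Consequently $g_h(y)\ge S(y-z)/4$ for every $y$. This gives
$$\Pr(G'>\theta\gamma)\le\Pr(x-w<z+\delta)=S(x-\delta-z)\le4g_h(x-\delta).$$

Let $\tilde x=\min(x,z')$, so that $g_h(\tilde x)=\widetilde G$. Proposition 1(3) gives $g_h(z'+\delta)\ge\theta\gamma$. By log-concavity, the ratio $g_h(y-\delta)/g_h(y)$ is nondecreasing in $y$. Since $\tilde x\le z'+\delta$,
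$$g_h(x-\delta)\le g_h(\tilde x-\delta)\le g_h(\tilde x)\,\frac{g_h(z')}{g_h(z'+\delta)}\le\frac{\widetilde G}{\theta}.\qquad∎$$

**Proof (of the Goal Solving Theorem).** For $u\in[0,1]$ define
$$m(u)=\min(a,1/u),\qquad\psi(u)=\max(1,\gamma\,m(u)).$$
Then $1\le\psi\le\psi_0\le a$, where $\psi_0=\max(1,a\gamma)$. The definitions also give
$$m(G)\,\psi_0\le a\,\psi(G),\qquad m(G)\,\widetilde G\le\psi(G).\tag{4}$$

Put $\ell=\ln b$ and $t=\ell\min(1,G'/\gamma)$. The edges from clauses to atoms have score $0$, so $g_{h-1}(w-x)=(1-G')^a$. For $\theta\in[0,1]$ we have $1-\theta\gamma\ge(1-\gamma)^\theta$. By (1), therefore,
$$c_{h-1}(w-x)\le\min\big(b,(1-G')^{-a}\big)\le e^t .$$

We next bound $\mathbb E[e^t\psi(G')]$. The event $t\le1$ contributes at most $e\psi_0$. The event $t>1$ is possible only if $\ell>1$. On it, $\psi(G')\le\ell/t$, so $e^t\psi(G')\le F(t)$, where $F(\tau)=\ell e^\tau/\tau$ is increasing on $[1,\ell]$. Lemma 1 gives $\Pr(t>\tau)\le4\widetilde G\ell/\tau$ on that interval. Integrating by parts,
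$$\mathbb E[F(t);\,t>1]\le4\widetilde G\ell\Big(F(1)+\int_1^\ell\frac{F'(\tau)}{\tau}\,d\tau\Big)=4\widetilde G\Big(b+\int_1^\ell\frac{\ell^2e^\tau}{\tau^3}\,d\tau\Big).$$
On $[1,\ell]$ we have $\ell/\tau\le1+\ell-\tau$. So the last integral is at most $b\int_0^\infty(1+u)^2e^{-u}\,du=5b$. Together with (1) and (4), this yields
$$c_h(x)\,\mathbb E\big[c_{h-1}(w-x)\,\psi(G')\big]\le m(G)\big(e\psi_0+24b\widetilde G\big)\le(3a+24b)\,\psi(G).$$

By Proposition 2(1), $T_h(x)=c_h(x)\,\mathbb E[c_{h-1}(w-x)\,T_{h-2}(x-w)]$. Since $T_1\le a$, induction gives
$$T_{2k-1}(x)\le a\,(3a+24b)^{k-1}\,\psi(g_{2k-1}(x))\le a^2(3a+24b)^{k-1}.$$
The upper bound for alpha-beta follows from Proposition 2(3). ∎

### A.2 Proof of the Square-Root Law

From now on we work in $G(b,p)$. Put $z_0=0$, and for $h\ge1$ choose $z_h$ with $g_h(z_h)=1/b$. Then $\Pr(V_h\le z_h)\ge1/4$ for all $h\ge0$. Hence, for any density $p$,
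$$g_h(x)\ge S(x+z_{h-1})/4 .\tag{5}$$

**Lemma 2.** *If $p$ is log-concave and $h\ge2$, then $c_h(x)\,c_{h-1}(y)\,S(x+y)\le4b$ for all $x,y$.*

*Proof.* Put $s=(z_h-x)_+$ and $t=(z_{h-1}-y)_+$. By (1) and Proposition 1(3),
$$\frac1{c_h(x)}\ge g_h(z_h-s),\qquad\frac1{c_{h-1}(y)}\ge g_{h-1}(z_{h-1}-t)\ge g_h(z_h-t).$$
By (3), the product of the two lower bounds is at least $g_h(z_h-s-t)/b$. Since $z_h-s-t\le x+y-z_{h-1}$, inequality (5) gives $g_h(z_h-s-t)\ge S(x+y)/4$. ∎

**Proof (of the Square-Root Law).** Consecutive thresholds satisfy $X_h+X_{h-1}=w_h$. So for every $x$,
$$\Pi_n(x)=\sqrt{c_n(X_n)c_1(X_1)}\,\prod_{h=2}^n\sqrt{c_h(X_h)c_{h-1}(X_{h-1})}\le b\prod_{h=2}^n\sqrt{\frac{4b}{S(w_h)}} .$$
The right side does not depend on $x$. Its factors are independent, and $\mathbb E\,S(w)^{-1/2}=2$. Thus $\mathbb E\sup_x\Pi_n(x)\le b(4\sqrt b)^{n-1}$, and Proposition 2(2) finishes the proof. ∎

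### A.3 Proof of the Exact Formula

**Lemma 3.** *If $p$ is log-concave, there are constants $e_h$ with $e_h+e_{h-1}\to0$ such that $V_h-e_h$ converges in distribution to a solution $V$ of the equation in Theorem 3. Moreover, $g_h(\cdot+e_h)\to g$ uniformly.*

*Proof.* Let $H_h$ be the distribution function of $V_h$, and let $\Delta_h(u,v)$ be the distance between its $u$- and $v$-quantiles. By Proposition 1(2), $\Delta_h(u,v)$ is nondecreasing in $h$. We show that it is bounded.

Unfolding two levels gives
$$V_{h+2}=\max_i\min_j\big(w^{(i)}-w^{(ij)}+V_h^{(ij)}\big).$$
Without the scores, the right side would have distribution function $\phi(H_h)$, where $\phi(t)=(1-(1-t)^b)^b$. Since $b\ge2$, every sufficiently small $u>0$ satisfies $\phi(2u)\le u/2$ and $1-\phi(1-2u)\le u/2$. Choose $L$ such that $\max_{i,j}|w^{(i)}-w^{(ij)}|>L$ has probability less than $u/2$. Then
$$\Delta_h(u,1-u)\le\Delta_{h+2}(u,1-u)\le\Delta_h(2u,1-2u)+2L .$$
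Hence $\Delta_h(u,2u)\le2L$. Concavity of $\ln(1-H_h)$ gives
$$\Delta_h(2u,1-u)\le\Delta_h(u,2u)\,\frac{\ln((1-2u)/u)}{\ln((1-u)/(1-2u))}.$$
So $\Delta_h(u,1-u)$ is bounded in $h$ for every small $u$, and all quantile distances converge.

Let $m_h$ be the median of $V_h$. We have shown that $V_h-m_h$ converges in distribution to some $V^*$. The variable $V_h+m_{h-1}$ is the maximum of $b$ independent copies of $w-(V_{h-1}-m_{h-1})$, so it converges too. Therefore $m_h+m_{h-1}$ tends to a limit $2m$.

Take $e_h=m_h-m$ and $V=V^*+m$. Passing to the limit in the recursion gives the equation for $V$. Finally, $g_h(x+e_h)=\mathbb E\,S(x+e_h+V_{h-1})\to g(x)$. The convergence is uniform, because these are survival functions and $g$ is continuous. ∎

**Proof (of the Exact Formula).** We use the Schur test: a kernel whose absolute row and column integrals are at most $B$ has operator norm at most $B$ on $L^2$.

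Put $\tilde c_h=c_h(\cdot+e_h)$ and $\tau_h=T_h(\cdot+e_h)/\sqrt{\tilde c_h}$. By Proposition 2(1), $\tau_1=\sqrt{\tilde c_1}$ and $\tau_h=K_h\tau_{h-1}$, where
$$K_h(x,y)=\sqrt{\tilde c_h(x)}\;p(x+y+e_h+e_{h-1})\,\sqrt{\tilde c_{h-1}(y)} .$$
By Lemma 3 and the continuity of translation in $L^1$, the absolute row and column integrals of $K_h-K$ are bounded by some $\varepsilon_h\to0$. Thus $K_h\to K$ in operator norm on both $L^2$ and $L^\infty$. By Proposition 2, the formula will follow once we show that $\|\tau_n\|_\infty^{1/n}\to\|K\|$.

*Upper bound.* Fix $x$. Branches with some $|w_h|>n^2$ contribute at most $nb^n\Pr(|w|>n^2)=O(1)$ to $\tau_n(x)$. On the remaining branches, $X_1$ lies in an interval of length $2n^3$. The restriction of $\tau_1$ to such an interval has $L^2$ norm at most $\sqrt{2bn^3}$. Also, $K_n$ maps $L^2$ to $L^\infty$ with norm at most $b\|p\|_2$. Uniformly in $x$,
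$$\tau_n(x)\le O(1)+b\|p\|_2\sqrt{2bn^3}\,\prod_{h=2}^{n-1}(\|K\|+\varepsilon_h).$$
We show below that $\|K\|>1$, so this is the required upper bound.

*Lower bound.* Choose $x_*$ and $\delta>0$ such that $p>0$ on $(2x_*-\delta,2x_*+\delta)$. Let $J=[x_*-L,x_*+L]$. The restriction of $K$ to $J\times J$ is symmetric, nonnegative and square integrable. Its norm $r_L$ is therefore an eigenvalue with a nonnegative eigenfunction $\psi$. Moreover, $r_L\to\|K\|$ as $L\to\infty$.

The function $\psi$ is continuous on $J$, because $c$ is continuous and $p\in L^2$. If $\psi(y)>0$, the eigenvalue equation makes $\psi$ positive at all points of $J$ at distance less than $\delta$ from $2x_*-y$. Repeating this argument shows that $\psi>0$ throughout $J$.

Extend $\psi$ by zero outside $J$. Then
$$K_h\psi\ge\Big(r_L-\varepsilon_h\frac{\max_J\psi}{\min_J\psi}\Big)\psi .$$
Each $\tau_h$ is at least $b^{-1/2}$, so it dominates a positive multiple of $\psi$. Iterating from a large height gives $\liminf_n\|\tau_n\|_\infty^{1/n}\ge r_L$. Now let $L\to\infty$.

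*Strict inequality.* Let $H=(1-g)^b$ be the distribution function of $V$, and put $\varphi=1+(\sqrt b-1)H$. Since $\mathbb E\,H(w-x)=g(x)$ and $cg=1-H$,
$$c(x)\,\mathbb E\,\varphi(w-x)=\sqrt b\,\varphi(x)+D(x),\qquad D=\sum_{i=1}^b(1-g)^i-b(1-g)^b .$$
Here $D\ge0$, and $D>0$ wherever $0<g<1$.

Take $\chi(x)=(1-|x|/L)_+$ and $f=\chi\varphi/\sqrt c$. By symmetry of the kernel,
$$\langle f,Kf\rangle-\sqrt b\,\|f\|_2^2=\int\frac{\chi^2\varphi D}{c}\,dx-\frac12\iint(\chi(x)-\chi(y))^2\varphi(x)\varphi(y)\,p(x+y)\,dx\,dy .$$
The first term is nondecreasing in $L$ and positive for large $L$. Since $\chi$ is even,
$$\int(\chi(x)-\chi(w-x))^2\,dx\le w^2\|\chi'\|_2^2=2w^2/L .$$
As $\varphi\le\sqrt b$, the subtracted term is at most $b\,\mathbb Ew^2/L$. Taking $L$ large gives $\|K\|>\sqrt b$.

The bound $R(b,p)\le4\sqrt b$ follows from Theorem 2. ∎

### A.4 Proof of the Sharp Constant Theorem

We keep the notation $V,g,c,H$ of A.3. As a limit of log-concave functions, $g$ is log-concave. Lemmas 2 and 3 give
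$$c(x)c(y)S(x+y)\le4b.\tag{6}$$
Choose $z$ with $g(z)=1/b$. Log-concavity and the argument for (5) give $g(x)^2\ge g(z)g(2x-z)\ge S(2x)/(4b)$. Therefore
$$H(x)\le\exp\big(-\tfrac12\sqrt{b\,S(2x)}\big).\tag{7}$$
Note also that $g(V)$ is distributed as the minimum of $b$ independent uniform variables on $(0,1)$.

**Lemma 4.** *If $S(x+y)\ge b^{-1/2}$, then $c(x)c(y)S(x+y)\le(1+o(1))\,b$ as $b\to\infty$, uniformly in $x$, $y$ and the log-concave density $p$.*

*Proof.* By symmetry, assume $x\le y$. Then (7) gives $H(x)\le\eta$, where $\eta=\exp(-b^{1/4}/2)$.

If $g(y)\le b^{-2}$, then $g(x)\ge S(x+y)H(y)\ge(1-1/b)S(x+y)$. The claim follows from $c(x)\le1/g(x)$ and $c(y)\le b$.

Suppose now that $g(y)>b^{-2}$. For $v\ge y$ and $v'\ge x$, inequality (3) gives
$$S(v+v')\,S(x+y)\le S(x+v)\,S(y+v').$$
Average over $v'$ with the law of $V$. The values $v'<x$ have probability at most $\eta$, so
$$g(v)\le g(y)\,\frac{S(x+v)}{S(x+y)}+\eta\qquad(v\ge y).$$
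It follows that
$$\frac{S(x+v)}{S(x+y)}\ge\min\Big(1,\frac{g(v)}{g(y)}\Big)-b^2\eta .$$
This also holds for $v<y$, where the left side is at least $1$. Averaging over $v$ with the law of $V$ gives
$$\frac{g(x)}{S(x+y)}\ge\frac1{g(y)}\int_0^{g(y)}(1-u)^b\,du-b^2\eta\ge c(y)\Big(\frac1{b+1}-b^2\eta\Big).$$
Since $c(x)\le1/g(x)$ and $b^3\eta\to0$, the claim follows. ∎

**Proof (of the Sharp Constant Theorem).** Apply the Schur test to $K$ with the substitution $u=S(x+y)$. Lemma 4 and (6) give
$$R(b,p)\le(1+o(1))\sqrt b\int_0^1\frac{du}{\sqrt u}+2\sqrt b\int_0^{b^{-1/2}}\frac{du}{\sqrt u}=(2+o(1))\sqrt b .$$

For exponential scores, $S(t)=\min(1,e^{-t})$. If $V'$ is an independent copy of $V$, then
$$\frac1{b+1}=\mathbb E\,g(V)=\mathbb E\,S(V+V')\ge\big(\mathbb E[e^{-V};V\ge0]\big)^2 .$$
Thus $g(x)\le e^{-x}/\sqrt{b+1}+H(0)$.

Fix $L>0$. By (7), $H(L)$ tends to zero faster than any power of $1/b$. Uniformly on $[-L,L]$, therefore,
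$$c(x)=\frac{1-H(x)}{g(x)}\ge(1-o(1))\sqrt b\,e^x .$$
Evaluating the quadratic form of $K$ on the indicator of $[-L,L]$ gives
$$\liminf_{b\to\infty}\frac{R(b,p)}{\sqrt b}\ge\int_0^{2L}\Big(1-\frac t{2L}\Big)e^{-t/2}\,dt .$$
The right side tends to $2$ as $L\to\infty$. ∎

### A.5 Proof of the Tail Transition Theorem

Put $q=(\ln b)^{1/\lambda}$ and $[r]=\min(1,r_+)$. The tail hypothesis gives
$$S(rq)=b^{-r_+^\lambda+o(1)}\tag{8}$$
as $b\to\infty$, uniformly for $r$ bounded above.

Fix $0<\varepsilon<1/10$. All statements below hold for $b$ sufficiently large in terms of $p$ and $\varepsilon$, uniformly in heights and thresholds. The symbol $\omega$ denotes quantities bounded in absolute value by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$. With $z_h$ as in A.2, put $\sigma_h=z_h+z_{h-1}$.

**Lemma 5.** *For every $h\ge1$ and every real $s$,*
$$(1-\varepsilon)q\le\sigma_h\le(1+2\varepsilon)q,\qquad c_h(z_h-s)=b^{[1-s/q]^\lambda+\omega}.$$

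*Proof.* By (5), $S(\sigma_h)\le4/b$. So (8) gives $\sigma_h\ge(1-\varepsilon)q$.

We prove by induction on $h$ that
$$\Pr(V_h\le z_h-\varepsilon q)\le b^{-2}.\tag{9}$$
This is clear for $h=0$. For $h\ge1$ put $Y=z_h+V_{h-1}$, so that $\mathbb E\,S(Y)=1/b$. By the induction hypothesis, $Y\le(1-2\varepsilon)q$ has probability at most $b^{-2}$. By (8), $S(Y)\le b^{-2}$ when $Y\ge3^{1/\lambda}q$. Between these two values, (8) gives $S(Y-\varepsilon q)\ge b^\zeta S(Y)$, for some $\zeta>0$ depending only on $\lambda$ and $\varepsilon$. Hence
$$g_h(z_h-\varepsilon q)=\mathbb E\,S(Y-\varepsilon q)\ge b^\zeta(b^{-1}-2b^{-2}).$$
The probability in (9) is therefore at most $\exp(-b^\zeta/2)\le b^{-2}$.

From (5) and (9),
$$\tfrac14S(\sigma_h-s)\le g_h(z_h-s)\le S(\sigma_h-s-\varepsilon q)+b^{-2}.$$
Taking $s=0$ gives $S(\sigma_h-\varepsilon q)\ge1/(2b)$, and so $\sigma_h\le(1+2\varepsilon)q$. For $s\ge0$, the estimate for $c_h$ follows from this display, (1) and (8). For $s<0$, inequality (1) gives $b/2\le c_h(z_h-s)\le b$ directly. ∎

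**Proof (of the Tail Transition Theorem).** Put $\kappa=\max(1/2,2^{-\lambda})$ and $s_h=z_h-X_h$. Then $s_h+s_{h-1}=\sigma_h-w_h$.

*Upper bound.* Let
$$u=[1-s_h/q],\qquad v=[1-s_{h-1}/q],\qquad r=[\varepsilon+(w_h)_+/q].$$
Lemma 5 gives $u+v\le1+r$. It follows that
$$\tfrac12(u^\lambda+v^\lambda)\le\kappa(1+r^\lambda).$$
For $\lambda\le1$, this uses the concavity and subadditivity of $t\mapsto t^\lambda$. For $\lambda\ge1$, convexity places the maximum at $(u,v)=(1,r)$.

By Lemma 5 again,
$$\sqrt{c_h(X_h)\,c_{h-1}(X_{h-1})}\le b^{\kappa+\omega}\exp\big(\kappa(w_h)_+^\lambda\big).$$
Since $\kappa<1$, the constant $C_0=\mathbb E\exp(\kappa w_+^\lambda)$ is finite, and it does not depend on $b$. Multiplying along the branch as in A.2 and applying Proposition 2(2), we obtain
$$\limsup_nA_n^{1/n}\le C_0\,b^{\kappa+\omega}.$$

*Lower bound.* For $\lambda\ge1$, use $A_n\ge b^{n/2}$. For $\lambda<1$, let
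$$I=\{s:(\tfrac12-3\varepsilon)q\le s\le(\tfrac12-2\varepsilon)q\},$$
and choose the root threshold $x$ so that $s_n\in I$.

Given $s_h\in I$, we have $s_{h-1}\in I$ exactly when $w_h$ lies in a certain interval of length $\varepsilon q$. By Lemma 5, the left endpoint of that interval is between $3\varepsilon q$ and $7\varepsilon q$. By (8), its probability is at least $b^{-(8\varepsilon)^\lambda}$. Whenever $s_h\in I$, Lemma 5 gives $c_h(X_h)=b^{2^{-\lambda}+\omega}$. Restricting the expectation in Proposition 2(1) to branches with every $s_h\in I$, we obtain
$$\liminf_nA_n^{1/n}\ge b^{2^{-\lambda}+\omega}.$$

Letting $b\to\infty$ and then $\varepsilon\to0$ in both bounds proves the theorem. ∎
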